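# Learning from a Secret Sketch: Convex Optimization from Gradient Norms Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sketched Gaussian Mechanism (SGM) of Li, Chen and Banerjee gains privacy from a secret Gaussian sketching matrix. An optimizer that never uses this matrix inherits the gain by post-processing, but it learns nothing about each gradient except its norm. We ask whether such an optimizer can still train a model. The gradient norm, known everywhere, determines a convex function bounded below up to a constant. The number of evaluations needed to find a minimizer does not seem to have been studied.

We answer this question for smooth, strongly convex losses in dimension $d$ with condition number $\kappa$. A randomized algorithm reaches relative accuracy $\varepsilon$ from $O(d\kappa^2\log(1/\varepsilon))$ gradient norms. Every deterministic algorithm needs $2^{\Omega(d)}$ of them to make any progress, for each fixed $\kappa>1$. There is also no analogue of the cutting-plane method: even randomized algorithms need $\Omega(2^d)$ queries on a class with $\log\kappa=O(d\log d)$. Both lower bounds hold for exact answers and unrestricted queries. Finally, for fixed $\kappa$ we determine the minimax excess loss of learning from SGM messages. Under its privacy calibration on $n$ examples, the rate is $\tilde\Theta(d/(n\epsilon_p))$, whatever the sketching dimension.

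## 1 Introduction

Random sketches reduce the communication of federated learning, and their randomness may also protect the training data. Li, Chen and Banerjee [1] study the mechanism that sends $R\gamma+\xi$, where $\gamma$ is a sum of clipped gradients, $R$ is a Gaussian matrix with $b$ rows, and $\xi$ is Gaussian noise. For fixed noise, the privacy loss of this message decreases like $1/\sqrt b$.

The gain has a simple source. To an observer who does not know $R$, the message is a centered isotropic Gaussian whose variance depends on $\|\gamma\|$. The direction of $\gamma$ has disappeared. The guarantee passes to any model computed from the messages, but it does not pass through the desketching map $R^\top$ (Remark 1). This leads to the question:

> *Can a convex loss be minimized by an algorithm that sees only the length of its gradient?*

In principle the information is there. Boulmezaoud, Cieutat and Daniilidis [2] proved that two $C^2$ convex functions that are bounded below and have the same gradient norm everywhere differ by a constant. That theorem and its extensions [3–5] use the gradient norm, or *slope*, at a continuum of points. We study what finitely many evaluations can achieve.

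Our first result is that slopes suffice. For a fixed condition number, $O(d\log(1/\varepsilon))$ random probes minimize any smooth, strongly convex loss, and linear dependence on $d$ is necessary (Theorem 1). The slope need not be convex or differentiable, so the proof measures progress by the loss, which the algorithm never observes.

Our main results are two exponential separations between slopes and function values. With values, deterministic finite differences need polynomially many queries at a fixed condition number. With slopes, deterministic algorithms need exponentially many, even when $\kappa=1.01$ (Theorem 2). With values, cutting-plane methods need $\mathrm{poly}(d,\log\kappa,\log(1/\varepsilon))$ queries. With slopes, no algorithm has such a bound (Theorem 3). The second separation rests on a construction of strongly convex functions whose slope is prescribed exactly outside a thin set.

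We then return to SGM. Its parameters enter the minimax rate through one number, and the privacy calibration cancels $b$ from that number (Theorem 4). Learning without the sketching matrix is possible, at a rate polynomially worse than that of ordinary private gradient descent.

Section 2 discusses earlier work. Section 3 treats exact slopes, Section 4 applies the results to private learning, and Section 5 concludes. Full proofs are in the appendices.

## 2 Related Work

**Sketching and Privacy.** Gaussian sketches of data matrices are private under spectral conditions [6, 7]. Hu et al. [8] analyze the Wishart projection, in which the sketch is followed by its transpose. We study the setting of Algorithm 1 of [1], where the update rule receives only the sketched message.

**Determination by the Slope.** The theorem of [2] was extended to nonsmooth functions in [3] and, with additional asymptotic data, to unbounded ones in [5]. The closest quantitative result we know is that of Daniilidis and Drusvyatskiy [4], who bound the difference of two convex functions using the uniform distance between their slopes. These works give uniqueness and stability rather than query bounds.

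**Derivative-Free Optimization.** Function values admit cutting-plane methods [9] and deterministic finite-difference methods. Recent lower bounds for exact values are polynomial in $d$ [10, 11]. Comparisons, which reveal the direction of the gradient and hide its length, also allow efficient optimization [12].

Our algorithm applies the two-point estimator of [13, 14] to $\frac12\|\nabla\mathcal L\|^2$. First-order descent on this function is known as Hamiltonian gradient descent [15]. Combining the usual analyses would require a Lipschitz Hessian, which we do not assume. Our noisy lower bound adapts a separable construction of Shamir [16].

**Nonconvex Lower Bounds.** Randomization is necessary for dimension-free rates in nonsmooth nonconvex optimization [17]. Theorem 2 gives an exponential gap for a smooth, strongly convex problem. Theorem 3 borrows the idea of a hidden valley from local search [18, 19], and its doubling recursion is in the spirit of Klee and Minty [20]. The additional difficulty here is that the valley must be the exact slope of a convex function on all of $\mathbb R^d$.

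## 3 Optimization from Slopes

Let $\mathcal F_\kappa$ be the class of $1$-smooth, $(1/\kappa)$-strongly convex functions on $\mathbb R^d$. Other smoothness constants reduce to this case by scaling. For $\mathcal L\in\mathcal F_\kappa$, write

$$s(\theta)=\|\nabla\mathcal L(\theta)\|,\qquad V(\theta)=\tfrac12s(\theta)^2,\qquad \Delta(\theta)=\mathcal L(\theta)-\min\mathcal L .$$

We use the standard inequalities $2\Delta/\kappa\le s^2\le2\Delta$.

**Definition 1 (Blind optimizer).** Let $\mathcal L=\frac1n\sum_i\ell_i$. In each of $T$ rounds, the optimizer picks $\theta_t$, a batch $\mathcal B_t$ of $m$ examples is drawn, and SGM returns

$$Y_t=R_t\gamma_t+\xi_t,\qquad \gamma_t=\sum_{i\in\mathcal B_t}\mathrm{clip}(\nabla\ell_i(\theta_t),\tau).$$

Clipping is projection onto the ball of radius $\tau$. The matrix $R_t\in\mathbb R^{b\times d}$ has independent $\mathcal N(0,1/b)$ entries, and $\xi_t\sim\mathcal N(0,m\sigma_g^2I_b)$. Both are drawn afresh in each round. The optimizer is *blind* if its queries and its output $\hat\theta$ depend only on earlier messages and its own coins.

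Given $\gamma_t$, the message has law

$$Y_t\sim\mathcal N\big(0,(\|\gamma_t\|^2/b+m\sigma_g^2)I_b\big).\tag{1}$$

With full batches and inactive clipping, a blind optimizer therefore receives a noisy measurement of $s(\theta_t)$ and nothing else.

**Remark 1.** Algorithm 2 of [1] updates the model with $R_t^\top Y_t$, which is not a post-processing of $Y_t$. As $b\to\infty$, the first coordinate of this vector converges in law to $\mathcal N(\gamma_{t,1},m\sigma_g^2)$. Its privacy loss thus does not vanish as $b$ grows.

**Definition 2 (Slope oracle).** A slope query at any $\theta\in\mathbb R^d$ returns the exact real number $s(\theta)$. Algorithms know $d$ and $\kappa$ and have unlimited computation.

> **Algorithm 1: Slope Descent**
>
> **Hyperparameters:** step sizes $\eta_j$, probe radii $h_j$, number of steps $J$.
>
> Set $\theta_0=0$. For $j=0,\dots,J-1$:
> 1. Draw $u_j\sim\mathcal N(0,I_d)$.
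> 2. Obtain estimates $\hat V_\pm$ of $V(\theta_j\pm h_ju_j)$.
> 3. Set $\theta_{j+1}=\theta_j-\eta_j\dfrac{\hat V_+-\hat V_-}{2h_j}u_j$.
>
> **Output:** $\theta_J$.

### 3.1 Warm Up: Upper Bound by Random Probing

Almost everywhere, $\nabla V=\nabla^2\mathcal L\,\nabla\mathcal L$. This vector can be discontinuous, but it always makes an acute angle with $\nabla\mathcal L$. A step intended to decrease $V$ therefore decreases $\mathcal L$.

**Lemma 1.** Suppose that, given $u$, the estimates $\hat V_\pm$ are independent and unbiased with variance at most $\varsigma^2$. If $\eta\le1/(4(d+2))$, one step of Algorithm 1 from $\theta$ to $\theta^+$ satisfies

$$\mathbb E\Delta(\theta^+)\le\Delta(\theta)-\frac{\eta}{4\kappa}s(\theta)^2+\frac32\eta dh^2+\frac{\eta^2d\varsigma^2}{4h^2}.$$

**Theorem 1.** Run Algorithm 1 with exact slopes, $\eta_j=1/(4(d+2))$ and $h_j=s(\theta_j)/\sqrt{12\kappa d}$, stopping if $s(\theta_j)=0$. It uses three queries per step, and for every $\mathcal L\in\mathcal F_\kappa$,

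$$\mathbb E\Delta(\theta_J)\le\Big(1-\frac1{16(d+2)\kappa^2}\Big)^J\Delta(0).$$

The proofs are in Appendix A.

**Remark 2.** The factor $d$ is necessary. Let $\mathcal L=\frac12\|\theta-\theta^*\|^2$ with $\theta^*$ uniform on the unit sphere. Each query is one linear measurement of $\theta^*$, so rotational invariance gives $\mathbb E\Delta(\hat\theta)\ge(1-T/d)\Delta(0)$ after $T$ queries.

**Remark 3.** Strong convexity cannot be dropped. A Huber function centered at $\theta^*$ has slope $\min\{\|\theta-\theta^*\|,1/2\}$. If $\theta^*$ is uniform in the unit ball, $T$ queries see a slope below $1/2$ with probability at most $T2^{-d}$.

### 3.2 Main Results: Two Exponential Lower Bounds

Theorem 1 uses randomness and has polynomial dependence on $\kappa$. We first show that the randomness is essential.

**Theorem 2.** Let $\kappa>1$ and $r=(\kappa-1)/(\kappa+1)$. Suppose a deterministic algorithm makes at most $T$ slope queries, where

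$$T+2\le\exp(dr^2/20).$$

Then on some $\mathcal L\in\mathcal F_\kappa$ its output satisfies $\mathcal L(\hat\theta)\ge\mathcal L(0)$ and $s(\hat\theta)\ge s(0)>0$.

The adversary answers as though the minimizer lay in an extra dimension. It then finds a direction nearly orthogonal to all differences of queries and uses it in place of that dimension. Appendix B gives the proof.

**Remark 4.** For fixed $\kappa>1$, the deterministic complexity of halving the slope is $2^{\Theta(d)}$. For the upper bound, take a $1/(2\kappa)$-net of the unit sphere with at most $(1+4\kappa)^d$ points. A gradient step multiplies the slope by at most $1-1/\kappa$, and $s$ is $1$-Lipschitz. Hence some $u$ in the net satisfies $s(\theta-s(\theta)u)\le(1-1/(2\kappa))s(\theta)$.

Our second lower bound shows that the dependence on $\kappa$ cannot be made polylogarithmic at a polynomial cost in $d$.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every $d\ge2$ and $\kappa\ge d^{Cd}$, there is a distribution on $C^\infty$ losses in $\mathcal F_\kappa$ such that every randomized algorithm making $T$ slope queries satisfies

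$$\mathbb P\big[s(\hat\theta)\le s(0)/2\big]\le6(T+2)2^{-d}.$$

**Remark 5.** The inequality $\Delta(\hat\theta)\le\Delta(0)/(4\kappa)$ implies $s(\hat\theta)\le s(0)/2$. Theorem 3 therefore rules out every query bound of the form $\mathrm{poly}(d,\log\kappa,\log(1/\varepsilon))$.

We outline the proof, which is in Appendix C. The distance to a convex body $K$ is convex and has slope $1$ outside $K$. The next lemma perturbs this constant slope by any sufficiently regular function that increases along the normals of $K$.

**Lemma 2 (Realization).** There is an absolute constant $C_0$ such that the following holds for $M\ge d\ge2$ and $\delta=M^{-C_0}$. Let $K\subset\{\|X\|\le M\}$ be a convex body in $\mathbb R^d$ with smooth boundary and principal curvatures in $[1/M,M]$. Let $\Phi\ge0$ be smooth, and assume:

(a) $\Phi(0)$, $\|\nabla\Phi(0)\|$ and $\sup\|\nabla^2\Phi\|$ are at most $M$, and $\nabla^2\Phi(X)\succeq I/M$ for $\|X\|\ge M$.

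(b) For every $X_0\in\partial K$ with outward unit normal $\mathbf n$, and every $t\ge0$, we have $\langle\nabla\Phi(X_0+t\mathbf n),\mathbf n\rangle\ge1/M$.

Then there is $f\in C^\infty(\mathbb R^d)$ with $\delta^2I\preceq\nabla^2f\preceq\delta^{-1}I$ and

$$\|\nabla f(X)\|^2=1+2\delta\Phi(X)\qquad\text{whenever }\operatorname{dist}(X,K)\ge1/M.$$

Exact equality matters, since one real answer could otherwise leak the whole instance. We apply the lemma to a thin body at a hidden height, with a function $\Phi$ that has $d-1$ nested levels. A query learns the correct value of one coordinate only if all earlier coordinates are correct. Moving that coordinate to its correct value changes the targets of the earlier ones, so each level nearly doubles the work.

## 4 Application in Private Learning: Blind SGM

Define the *resolution* of a run of SGM by

$$\nu=\frac{\sqrt b\,\sigma_g^2}{m\sqrt T}.$$

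### 4.1 Privacy Guarantee

The noise prescribed in the main privacy theorem of [1], with $q=m/n$, gives

$$\nu=\frac{c_4\tau^2\log(2qT/\delta_p)}{n\epsilon_p}.\tag{2}$$

Here $c_4$ is the constant of that theorem. For completeness, we record the full-batch form of their Rényi calculation.

**Lemma 3.** Let $m=n$, $\epsilon_p\le\log(1/\delta_p)$ and $bT\ge6\log(1/\delta_p)$. If $\nu\ge10\tau^2\sqrt{\log(1/\delta_p)}/(n\epsilon_p)$, every blind optimizer is $(\epsilon_p,\delta_p)$-differentially private under replacement of one example.

### 4.2 Convergence Analysis

The following assumption makes clipping inactive at the start and near the optimum.

**Assumption 1.** The average loss belongs to $\mathcal F_\kappa$ and satisfies $\Delta(0)\le\tau^2/1024$. For all $i$ and $\theta$, we have $\|\nabla\ell_i(\theta)-\nabla\mathcal L(\theta)\|\le\tau/2$.

**Theorem 4.** (i) For all $b,m,T,\sigma_g$ and every blind optimizer, some dataset satisfying Assumption 1 gives, with probability at least $1/3$,

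$$\Delta(\hat\theta)\ge\frac{(1-1/\kappa)^2}{64}\min\Big\{d\nu,\frac{\tau^2}{128}\Big\}.$$

(ii) Suppose that $m=n$, $T\ge\max\{\tau^2/\nu,\ \tau^4/(b\nu^2)\}$ and $(d+\log T)\nu\le10^{-5}\tau^2/\kappa^4$. Then a blind implementation of Algorithm 1 gives, on every such dataset and with probability at least $3/4$,

$$\Delta(\hat\theta)\le320\,\kappa^4d\nu .$$

Lemma 3 and Theorem 4 are proved in Appendix D.

**Remark 6.** For fixed $\kappa>1$, the minimax rate in the regime of (ii) is $\Theta(d\nu)$. With (2), or with equality in Lemma 3, this is $\tilde\Theta(\tau^2d/(n\epsilon_p))$. A one-dimensional sketch attains it given enough rounds. For comparison, the usual private rate for strongly convex losses with bounded gradients is $\tilde O(\tau^2d/(n\epsilon_p)^2)$ [21].

## 5 Conclusion

Gradient norms suffice for smooth, strongly convex optimization, and hence for learning from SGM without its sketching matrix. Efficient methods must be randomized, and no method has complexity polynomial in $d$ and $\log\kappa$. Under SGM's privacy calibration, discarding the gradient direction costs a factor of about $n\epsilon_p$ in excess loss. We have not determined the best powers of $\kappa$ in Theorems 1 and 4. In particular, we do not know whether slope descent can be accelerated.

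## A Analysis of Slope Descent

Auxiliary notation is local to each appendix.

### A.1 Proof of Lemma 1

The gradient $g=\nabla\mathcal L$ is Lipschitz. Almost everywhere it has a symmetric Jacobian $H$ with $I/\kappa\preceq H\preceq I$, and $\nabla V=Hg$. Put $y=\theta+hu$ and $Q=g(y)^\top H(y)g(y)$. Then

$$\|\nabla V(y)\|^2\le Q,\qquad \mathbb EQ\ge\frac1\kappa\mathbb E\|g(y)\|^2\ge\frac1\kappa\Big(\frac{s(\theta)^2}2-dh^2\Big).\tag{3}$$

Let $D(u)=(V(\theta+hu)-V(\theta-hu))/(2h)$. It is locally Lipschitz, and it and its gradient grow polynomially. Gaussian integration by parts gives $\mathbb E[Du]=\mathbb E\nabla V(y)$. Since $\|g(y)-g(\theta)\|\le h\|u\|$,

$$\langle\nabla V(y),g(\theta)\rangle\ge Q-h\|u\|\sqrt Q\ge\tfrac34Q-h^2\|u\|^2.$$

A second integration by parts gives

$$\mathbb E[D^2\|u\|^2]=d\,\mathbb ED^2+2\mathbb E[D\langle u,\nabla D\rangle]\le d\,\mathbb ED^2+\tfrac12\mathbb E[D^2\|u\|^2]+2\mathbb E\|\nabla D\|^2.$$

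The function $D$ is odd, so the Gaussian Poincaré inequality yields $\mathbb ED^2\le\mathbb E\|\nabla D\|^2\le\mathbb EQ$. Thus $\mathbb E[D^2\|u\|^2]\le2(d+2)\mathbb EQ$.

Estimation noise adds at most $d\varsigma^2/(2h^2)$ to this second moment. By smoothness of $\mathcal L$,

$$\mathbb E\Delta(\theta^+)\le\Delta(\theta)-\big(\tfrac34\eta-(d+2)\eta^2\big)\mathbb EQ+\eta dh^2+\frac{\eta^2d\varsigma^2}{4h^2}.$$

The coefficient in parentheses is at least $\eta/2$. Substituting (3) proves the lemma. ∎

### A.2 Proof of Theorem 1

Take $\varsigma=0$ and $h^2=s(\theta)^2/(12\kappa d)$ in Lemma 1. The expected decrease is at least $\eta s(\theta)^2/(8\kappa)\ge\eta\Delta(\theta)/(4\kappa^2)$. Substitute $\eta$ and iterate. ∎

## B Proof of Theorem 2

We use Wells's extension theorem ([22]; see also [23, Theorem 3.4]). Let $E\subset\mathbb R^d$, $q:E\to\mathbb R$ and $G:E\to\mathbb R^d$. Suppose that for all $x,y\in E$,

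$$q(y)-q(x)-\tfrac12\langle G(x)+G(y),y-x\rangle+\frac{\|G(x)-G(y)\|^2}{4r}\le\frac r4\|x-y\|^2.\tag{4}$$

Then $q$ extends to $\mathbb R^d$ with an $r$-Lipschitz gradient that equals $G$ on $E$.

**The adversary.** Answer each query $\theta$ by $\sqrt{1+\|\theta\|^2}/(1+r)$. Let $E$ consist of the origin, the queries and the output.

For a uniform unit vector $w$ and a fixed unit vector $e$, we have $\mathbb P[|\langle w,e\rangle|>t]\le2e^{-dt^2/2}$. Since $|E|(|E|-1)<e^{dr^2/10}$, a union bound gives a unit vector $w$ with

$$\langle w,x-y\rangle^2\le\frac{r^2}5\|x-y\|^2\qquad(x,y\in E).$$

Choose its sign so that $\langle w,\hat\theta\rangle\le0$.

**The loss.** Define $\lambda(t)=\int_0^t(v+\sqrt{1+v^2})\,dv$, so that $\lambda'>0$ and $|\lambda''-1|\le1$. On $E$, set

$$q(x)=-\lambda(\langle w,x\rangle),\qquad G(x)=-\lambda'(\langle w,x\rangle)w.$$

Let $a=\langle w,x\rangle$ and $a'=\langle w,y\rangle$. The first three terms of (4) sum, in absolute value, to

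$$\Big|\int_a^{a'}\Big(t-\frac{a+a'}2\Big)(\lambda''(t)-1)\,dt\Big|\le\frac{(a-a')^2}4.$$

The fourth is at most $(a-a')^2/r$. The left side of (4) is therefore at most $5(a-a')^2/(4r)\le r\|x-y\|^2/4$.

Extend $q$, and let $\mathcal L=(\frac12\|\cdot\|^2+q)/(1+r)$. This function is $1$-smooth and $\frac{1-r}{1+r}$-strongly convex, so it belongs to $\mathcal F_\kappa$. For $x\in E$,

$$(1+r)^2s(x)^2=\|x-\lambda'(a)w\|^2=\|x\|^2-a^2+(\lambda'(a)-a)^2=1+\|x\|^2.$$

All answers were thus correct for $\mathcal L$, and $s(\hat\theta)\ge s(0)>0$. Finally, $q(\hat\theta)\ge0=q(0)$, so $\mathcal L(\hat\theta)\ge\mathcal L(0)$. ∎

## C Proof of Theorem 3

### C.1 Proof of Lemma 2

Write $\mathrm{poly}(M)$ for a quantity bounded by $M^{C}$, where $C$ is absolute and independent of $C_0$. We take $C_0$ large at the end.

Let $\sigma=\sqrt{1+2\delta\Phi}$. We solve $\|\nabla u\|=\sigma$ outside $K$, with $u=0$ on $\partial K$, by the method of characteristics [24, §3.2]. For $X_0\in\partial K$, consider

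$$\dot X=p,\quad\dot p=\delta\nabla\Phi(X),\quad\dot u=\|p\|^2,\qquad (X,p,u)(0)=(X_0,\sigma(X_0)\mathbf n,0).$$

The solution exists for all time because $\nabla\Phi$ is Lipschitz, and it satisfies $\|p\|=\sigma(X)$.

Let $J$ be the differential of $(X_0,t)\mapsto X$, which is invertible at $t=0$. While $J$ is invertible, $u$ is locally a smooth function of $X$ with gradient $p$. Its Hessian $H$ satisfies

$$\dot J=HJ,\qquad \dot H=\delta\nabla^2\Phi-H^2,\qquad Hp=\delta\nabla\Phi.\tag{5}$$

In particular, $J$ stays invertible as long as $H$ stays bounded. We show that for all $t\ge0$,

$$\frac{\delta}{8M}I\preceq H\preceq2MI.\tag{6}$$

**Bounding $H$ for $t\le4M$.** By (a), $\Phi$ and $\|\nabla\Phi\|$ are $\mathrm{poly}(M)$ on $\{\|X\|\le6M\}$. Hence

$$\|X-X_0-t\mathbf n\|+\|p-\mathbf n\|\le\delta\,\mathrm{poly}(M).\tag{7}$$

Let $S$ be the shape operator at $X_0$, extended by $S\mathbf n=0$. For tangent $v$, we have $H(0)v=\sigma Sv+(\partial_v\sigma)\mathbf n$. Also $H(0)\mathbf n=\delta\nabla\Phi/\sigma$. Thus $\|H(0)-S\|\le\delta\,\mathrm{poly}(M)$.

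The matrix $H_0(t)=S(I+tS)^{-1}\succeq0$ solves $\dot H_0=-H_0^2$. The difference $E=H-H_0$ therefore satisfies

$$\dot E=\delta\nabla^2\Phi-H_0E-EH_0-E^2.$$

Testing on extreme eigenvectors of $E$ gives $\frac d{dt}\|E\|\le\delta M+\|E\|^2$ almost everywhere. It follows that $\|E\|\le\delta\,\mathrm{poly}(M)$ on $[0,4M]$, which proves the upper bound in (6).

On $\mathbf n^\perp$ we have $H_0\succeq I/(5M)$, so $v^\top Hv\ge\|v\|^2/(6M)$ for $v\perp\mathbf n$. By (5), (7) and (b), $p^\top Hp\ge\delta/(2M)$. Every vector has the form $\alpha p+v$ with $v\perp\mathbf n$. Using $Hp=\delta\nabla\Phi$ for the cross term,

$$(\alpha p+v)^\top H(\alpha p+v)\ge\frac{\delta\alpha^2}{2M}-\delta\,\mathrm{poly}(M)|\alpha|\|v\|+\frac{\|v\|^2}{6M}\ge\frac\delta{4M}(\alpha^2+\|v\|^2).$$

By (7), $\|\alpha p+v\|^2\le2(\alpha^2+\|v\|^2)$. This proves the lower bound.

**Bounding $H$ for $t\ge4M$.** By (a), the radial derivative of $\Phi$ is nonnegative beyond radius $\mathrm{poly}(M)$. Hence $\langle X,\nabla\Phi(X)\rangle\ge-\mathrm{poly}(M)$ everywhere, and

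$$\frac{d^2}{dt^2}\frac{\|X\|^2}2=\|p\|^2+\delta\langle X,\nabla\Phi\rangle\ge\frac12.$$

At $t=4M$, (7) gives $\|X\|>M$ and $\langle X,p\rangle>0$. From then on $\|X\|$ increases, and it tends to infinity uniformly in $X_0$. By (a) and (5), the extreme eigenvalues of $H$ obey

$$\dot\lambda_{\min}\ge\delta/M-\lambda_{\min}^2,\qquad\dot\lambda_{\max}\le\delta M-\lambda_{\max}^2$$

almost everywhere. Neither can cross the corresponding bound in (6).

**A global solution.** Consider the map that fixes $K$ and sends $X_0+t\mathbf n$ to $X(t)$. It is a local homeomorphism, because $J$ is invertible and the characteristics leave $\partial K$ transversally outward. It is proper, because they escape uniformly. It is therefore a covering of $\mathbb R^d$, and hence a homeomorphism.

Thus $u$ is a single-valued smooth function outside $K$ that satisfies (6). Since $\|p\|\ge1$, we also have $u\ge\operatorname{dist}(\cdot,K)$.

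**Filling in $K$.** Set $u=0$ on $K$. Choose a smooth convex $\Theta$ with $\Theta'=0$ below $1/(3M)$ and $\Theta'=1$ above $2/(3M)$. Choose a smooth $\zeta$ equal to $1$ below $2/(3M)$ and to $0$ above $1/M$. Their first two derivatives can be taken $\mathrm{poly}(M)$. Define

$$f=\Theta(u)+\delta^2\zeta(u)\|X\|^2.$$

The first term is smooth, with Hessian $\Theta'H+\Theta''pp^\top\succeq0$. Where $u\le2/(3M)$, the second term has Hessian $2\delta^2I$. Elsewhere the first term satisfies (6), and the second has Hessian of norm at most $\delta^2\mathrm{poly}(M)$. Hence $\delta^2I\preceq\nabla^2f\preceq\delta^{-1}I$. Finally, $\nabla f=p$ wherever $u\ge1/M$. ∎

### C.2 The Nested Valley

Let $k=d-1$, and write points as $X=(x,z)\in\mathbb R^k\times\mathbb R$. Let $B=d^{C_1}$ for a large absolute constant $C_1$, and put $W=B^4$. The symbol $P$ denotes a quantity bounded by a power of $d$ that is independent of $C_1$. It may change between occurrences. We use the scaled coordinates $y_j=W^{-j}x_j$.

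**Random targets.** For $1\le j<k$, consider the open unit cubes of the $d$ grids

$$\mathbb Z^{k-j}+(\ell/d)\mathbf 1,\qquad 0\le\ell<d.$$

The *core* of a cube consists of its points at distance at least $1/(2d)$ from its boundary. Each coordinate of a point can exclude it from the cores of at most one grid. There are fewer than $d$ coordinates, so every point lies in some core.

For each cube $Q$, take a smooth product bump $0\le\pi_Q\le1$ supported in $Q$ and equal to $1$ on its core, with first and second partial derivatives $O(d^2)$. Define

$$\Gamma_j=\sum_Qa_Q\pi_Q,$$

where all *labels* $a_Q$, at all levels, are independent and uniform on $[-d,d]$. Let $\Gamma_k$ be a single such label. Then $|\Gamma_j|\le d^2$, and its first two derivatives are bounded by $P$.

Choose a smooth odd $\psi$ with $0\le\psi'\le1$ and $|\psi''|\le1/(4d^2)$, such that $\psi(t)=t$ for $|t|\le d^2+1$ and $\psi'(t)=0$ for $|t|\ge P$. Set

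$$U_j=\big(B^{i-j}\psi(y_i)\big)_{j<i\le k},\qquad c_j=\Gamma_j(U_j),\qquad r_j=y_j-c_j.$$

Thus $c_j$ is the target for $y_j$, and it depends only on later coordinates. The vectors $U_j$ are defined for $0\le j\le k$ and satisfy

$$U_{j-1}=B\,(\psi(y_j),U_j).\tag{8}$$

**Lemma 4.** For every choice of labels, the function

$$F(x)=\sum_{j=1}^kW^j\big(\tfrac12y_j^2-\psi(y_j)c_j\big)$$

satisfies $F(0)=0$, $\|\nabla F(0)\|\le P$ and $\frac12W^{-k}I\preceq\nabla^2F\preceq I$. With gradients taken in $x$,

$$|r_j|\ge\tfrac18\quad\Longrightarrow\quad\operatorname{sgn}(r_j)\langle\nabla r_j,\nabla F\rangle\ge W^{-k}/16.\tag{9}$$

*Proof.* In the coordinates $W^{j/2}y_j$, the quadratic part has Hessian $I$. The Hessian of $W^j\psi(y_j)c_j$ has entries only at positions $(i,i')$ with $i,i'\ge j$. Its $(j,j)$ entry has absolute value at most $1/4$. Every other entry is bounded by

$$PW^{j-(i+i')/2}B^{i+i'-2j}\le P/B.$$

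The total Hessian is therefore within $1/4+P/B\le1/2$ of $I$. Returning to $x$ gives the Hessian bounds.

Put $e_j=y_j-\psi'(y_j)c_j$. Direct differentiation gives

$$\partial_{x_j}F=e_j-\sum_{i<j}W^{i-j}\psi(y_i)\,\partial_{y_j}c_i=e_j+O(P/B),$$

which also bounds $\nabla F(0)$. For $i>j$, the derivative $\partial_{y_i}c_j$ is bounded by $PB^{i-j}$. It vanishes unless $|y_i|\le P$, in which case $|\partial_{x_i}F|\le P$. Therefore

$$\langle\nabla r_j,\nabla F\rangle=W^{-j}\partial_{x_j}F-\sum_{i>j}W^{-i}(\partial_{y_i}c_j)\,\partial_{x_i}F=W^{-j}\big(e_j+O(P/B)\big).$$

If $|y_j|\le d^2+1$, then $e_j=r_j$. Otherwise both have the sign of $y_j$ and absolute value at least $1$. This proves (9). ∎

**The potential.** Fix smooth even functions $g,\chi:\mathbb R\to[0,1]$ that are nonincreasing on $[0,\infty)$ and satisfy:

- $g=1$ on $[-\frac18,\frac18]$, and $g(t)=1/(1+t^2)$ for $|t|\ge\frac14$;
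- $\chi=1$ on $[-\frac14,\frac14]$, and $\chi(t)=0$ for $|t|\ge\frac12$.

Draw $z^*$ uniformly from $[0,1]$, independently of the labels, and set

$$\phi(x,z)=d-\sum_{j=1}^kg(r_j)\prod_{i<j}\chi(r_i)-\frac{\prod_{i\le k}\chi(r_i)}{1+(z-z^*)^2}.\tag{10}$$

Then $0\le\phi\le d$. The function $\phi$ is nondecreasing in each $|r_j|$ and in $|z-z^*|$, and it is constant in $r_j$ for $|r_j|\le1/8$. By (9),

$$\langle\nabla_x\phi,\nabla F\rangle\ge0,\qquad(z-z^*)\partial_z\phi\ge0.\tag{11}$$

One of these derivatives has a quantitative lower bound. If $j$ is the first index with $|r_j|\ge1/4$, the first alternative below holds. If there is no such index, the second holds:

$$\langle\nabla_x\phi,\nabla F\rangle\ge\frac{|g'(r_j)|}{16W^k},\qquad\text{or}\qquad|\partial_z\phi|=\frac{2|z-z^*|}{(1+(z-z^*)^2)^2}.\tag{12}$$

### C.3 Realizing the Valley as a Slope

Call a positive number *moderate* if it depends only on $d$ and lies between $d^{-O(d)}$ and $d^{O(d)}$. Using Lemma 4, choose the following moderate constants in order, uniformly over the labels and $z^*$.

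1. Choose $\rho_1\ge1$ with $\langle x,\nabla F(x)\rangle\ge\|\nabla F(x)\|\ge1$ for $\|x\|\ge\rho_1$.
2. Choose $F_1$ with $F\ge-F_1$ everywhere and $F\le F_1-1$ on $\{\|x\|\le2\rho_1\}$.
3. Choose $\rho_2\ge1$ so that, for every $w\in(0,1]$, the ball of radius $\rho_2$ contains
$$K=\{(x,z):F(x)+(z-z^*)^2/w^2\le F_1\}.$$
4. Choose $A\ge1+\sup\|\nabla\phi\|+\sup\|\nabla^2\phi\|$.

We choose the thickness $w$ last.

Fix a smooth convex $\omega:[0,\infty)\to[0,\infty)$ that vanishes on $[0,1]$ and has $\omega'(t)=t$ for $t\ge2$. Let $\omega_\rho(v)=\rho^2\omega(\|v\|/\rho)$. This function is convex, has Hessian of norm $O(1)$, and has gradient $v$ for $\|v\|\ge2\rho$. Define

$$\Phi(X)=\phi(X)+A\omega_{\rho_1}(x)+A\omega_{\rho_2}(X).$$

Condition (a) of Lemma 2 holds for a moderate $M$.

To check (b), take $X_0=(x_0,z_0)\in\partial K$ and its outward normal

$$v=\big(\nabla F(x_0),\,2(z_0-z^*)/w^2\big).$$

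Let $X=X_0+tv$ with $t\ge0$. Both $\omega$ terms are convex in $t$ and have nonnegative initial derivative, so they are nondecreasing along the ray. By (11), $v_z\partial_z\phi(X)\ge0$. There are three cases.

**Case 1: $\|X\|\ge2\rho_2$.** Since $\|X_0\|\le\rho_2$, we have $\langle X,v\rangle\ge\sqrt3\rho_2\|v\|$. Hence $\langle\nabla\Phi,v\rangle\ge(A-\|\nabla\phi\|)\|v\|\ge\|v\|$.

**Case 2: $\|x_0\|\ge2\rho_1$.** Here $\|x\|\ge2\rho_1$ and $\langle x,\nabla F(x_0)\rangle\ge\|\nabla F(x_0)\|$. Hence $\langle\nabla\Phi,v\rangle\ge(A-\|\nabla\phi\|)\|\nabla F(x_0)\|\ge1$.

**Case 3: neither condition holds.** The choice of $F_1$ gives $|z-z^*|\ge|z_0-z^*|\ge w$ and $|v_z|\ge2/w$. Since $t|v_z|\le3\rho_2$, we have $t\le2\rho_2w$. Thus $\|\nabla F(x)-\nabla F(x_0)\|\le2\rho_2w\|\nabla F(x_0)\|$, and

$$\langle\nabla\Phi,v\rangle\ge\langle\nabla_x\phi(X),\nabla F(x)\rangle+v_z\partial_z\phi(X)-A'w$$

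for a moderate $A'$ independent of $w$. In this case $|r_j|\le2\rho_2+d^2$ and $|z-z^*|\le2\rho_2+1$. Also $|v_z||z-z^*|\ge2$. By (11) and (12), the first two terms therefore sum to at least a moderate $\beta$ independent of $w$.

Now choose a moderate $w\le1$ with

$$A'w\le\beta/2,\qquad w\sqrt{2F_1}\le4^{-d}/2.$$

The function defining $K$ has Hessian between moderate multiples of $I$. On $\partial K$ it exceeds its minimum by an amount in $[1,2F_1]$. Consequently $\|v\|$ and the principal curvatures of $K$ have moderate upper and lower bounds. All hypotheses of Lemma 2 now hold for one moderate $M\ge2\cdot4^d$.

Let $f$ be given by that lemma, and put $\mathcal L=\delta f$. Then $\mathcal L\in\mathcal F_\kappa$ for every $\kappa\ge\delta^{-3}=d^{O(d)}$. The number $\delta$ does not depend on the instance, and

$$s(X)=\delta\sqrt{1+2\delta\Phi(X)}\ge\delta\qquad\text{whenever }|z-z^*|>4^{-d}.\tag{13}$$

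### C.4 Counting Queries

Fix the algorithm's coins. Count the origin and the output as queries, so that there are $T'=T+2$ in total. A query *reaches* level $j$ if $|r_i|<1/2$ for all $i<j$. It *passes* level $j$ if also $|r_j|<1/2$.

Consider an auxiliary run in which every query is answered by the formula in (13), with the last term of (10) deleted. This run does not depend on $z^*$. Each answer is determined by the query and the labels of the cubes containing $U_j$, at the levels $j$ that the query reaches. We regard all these labels as revealed.

Suppose that no auxiliary query passes level $k$ or lies in the slab $|z-z^*|\le4^{-d}$. Then the real and auxiliary runs coincide. In that case $s(\hat\theta)\ge\delta$ and $s(0)\le\delta\sqrt{1+2\delta d}<2\delta$, so the algorithm fails. The probability that some auxiliary query lies in the slab is at most $2T'4^{-d}$. It remains to bound the probability of passing level $k$.

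All distances below are in the sup norm. Let $N_j$ be the largest size of a family of auxiliary queries that pass level $j$ and whose vectors $U_j$ are pairwise more than $5$ apart. Every query passes level $0$, so $N_0\le T'$. Since $U_k$ is the empty vector, $N_k$ is the indicator that some query passes level $k$.

Fix $j\ge1$. A query reaching level $j$ is *fresh* if its $U_j$ is at distance at least $1$ from that of every earlier query reaching level $j$. A fresh query is *lucky* if $|r_j|<1$. Let $L_j$ be the number of lucky queries.

**Few queries are lucky.** At a fresh query, some unrevealed label has coefficient $1$ in $c_j$. Conditional on the past and on all other labels, this label is uniform on $[-d,d]$. The query is therefore lucky with conditional probability at most $1/d$. By (8), the fresh queries have vectors $U_{j-1}$ at least $B>5$ apart, so there are at most $N_{j-1}$ of them. Hence

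$$\mathbb EL_j\le\mathbb EN_{j-1}/d.\tag{14}$$

**Each level nearly doubles the count.** Take a family attaining $N_j$. For each member $X$, construct a partner $X'$ as follows. Start with $X'=X$. While $X'$ is not fresh and $U_j(X')$ is at distance less than $1$ from $U_j(X)$, replace $X'$ by an earlier query witnessing that it is not fresh. This process stops with $\|U_j(X')-U_j(X)\|_\infty<2$.

If that distance is at least $1$, then (8) puts the two vectors $U_{j-1}$ at least $B$ apart. Otherwise $X'$ is fresh. Unless it is lucky, we have $|r_j(X')|\ge1$ and $|r_j(X)|<1/2$. The same two inequalities then hold for $\psi(y_j)-\Gamma_j(U_j)$, which by (8) is a $P$-Lipschitz function of $U_{j-1}/B$. So the two vectors $U_{j-1}$ are at least $B/(2P)>5$ apart.

Queries belonging to different pairs have vectors $U_j$ more than $5-4=1$ apart, and hence vectors $U_{j-1}$ more than $B$ apart. Keeping all members of the family and all partners that are not lucky gives

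$$N_{j-1}\ge2N_j-L_j.$$

With (14), this yields $\mathbb EN_j\le\frac12(1+1/d)\mathbb EN_{j-1}$, and so $\mathbb EN_k\le e\,2^{-k}T'$. The success probability is at most

$$T'\big(2e\,2^{-d}+2\cdot4^{-d}\big)\le6T'2^{-d}.$$

Averaging over the algorithm's coins proves Theorem 3. ∎

## D Analysis of Blind SGM

### D.1 Proof of Lemma 3

Replacing one example changes $\|\gamma_t\|^2$ by at most $4n\tau^2$. The ratio of the two variances in (1) is thus $1+x$, where

$$|x|\le\frac{4\tau^2}{b\sigma_g^2}=\sqrt{\frac{\varrho}{bT}},\qquad\varrho=\frac{16\tau^4}{(n\nu)^2}\le\frac{0.16\,\epsilon_p^2}{\log(1/\delta_p)}.$$

The order-$\alpha$ Rényi divergence of one message is

$$\frac{b}{2(\alpha-1)}\big[\alpha\log(1+x)-\log(1+\alpha x)\big].$$

Its derivative in $x$ is $b\alpha x/(2(1+x)(1+\alpha x))$, so the divergence is at most $b\alpha x^2$ when $\alpha|x|\le1/2$.

Take $\alpha=1+2\log(1/\delta_p)/\epsilon_p\le3\log(1/\delta_p)/\epsilon_p$. The hypotheses give $\alpha|x|\le1/2$ and $\alpha\varrho\le\epsilon_p/2$. Rényi bounds add under adaptive composition, and conversion to $(\epsilon_p,\delta_p)$-privacy adds $\log(1/\delta_p)/(\alpha-1)=\epsilon_p/2$ [25]. ∎

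### D.2 Proof of Theorem 4(i)

Let $\alpha=(1+1/\kappa)/2$, $r=1-\alpha$ and $a^2=\min\{\nu,\tau^2/(128d)\}$. For $\omega\in\{\pm1\}^d$, give every example the same separable loss $\mathcal L_\omega$, defined by

$$\partial_i\mathcal L_\omega(\theta)=\alpha\theta_i-\omega_ir(a-|\theta_i|)_+.$$

Its second derivatives lie in $[1/\kappa,1]$, and its minimizer is $ra\omega$. Each coordinate with $\omega_i\theta_i\le0$ contributes at least $r^2a^2/2$ to $\Delta(\theta)$. Also $\Delta(0)=dr^2a^2/2\le\tau^2/1024$, so Assumption 1 holds.

Flipping $\omega_i$ changes $s^2$ at any point by at most

$$4\alpha r|\theta_i|(a-|\theta_i|)_+\le a^2/4.$$

Since $\|\gamma_t\|^2=m^2\min\{s^2,\tau^2\}$, the corresponding variances $v,v'\ge m\sigma_g^2$ in (1) differ by at most $m^2a^2/(4b)$. The Kullback–Leibler divergence of one message is at most

$$\frac b2\cdot\frac{(v-v')^2}{vv'}\le\frac{a^4}{32T\nu^2}.$$

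By the chain rule and Pinsker's inequality, the two runs are within total variation distance $1/8$.

For uniform $\omega$, it follows that $\mathbb P[\omega_i\hat\theta_i\le0]\ge7/16$ for every $i$. With probability at least $(7/16-1/8)/(7/8)>1/3$, at least $d/8$ coordinates have this property. On that event, $\Delta(\hat\theta)\ge dr^2a^2/16$. Some fixed $\omega$ attains at least the average probability. ∎

### D.3 Proof of Theorem 4(ii)

From each message $Y$, form

$$\hat V=\frac{\|Y\|^2-bn\sigma_g^2}{2n^2}.$$

At a query with $s\le\tau/2$, no gradient is clipped. By (1), $\hat V$ is then unbiased for $V$, with variance

$$\frac{(s^2+\sqrt{bT}\nu)^2}{2b}\le T\nu^2.$$

Here we used $\sqrt{bT}\nu\ge\tau^2$. We analyze an auxiliary run that receives this estimate when $s\le\tau/2$ and the exact value of $V$ otherwise. It agrees with the real run until a query has $s>\tau/2$.

Set

$$Z=10\kappa^4dT\nu,\quad j_0=\frac{2048Z}{\tau^2},\quad\eta_j=\frac{4\kappa^2}{j+j_0},\quad h_j^2=\nu,\quad J=\lfloor T/2\rfloor.$$

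The hypotheses give $16(d+2)\kappa^2\le j_0\le T/2$, so Lemma 1 applies. Write $\Delta_j=\Delta(\theta_j)$. Since $j+j_0\le T$,

$$\mathbb E[\Delta_{j+1}\mid\text{past}]\le\Big(1-\frac2{j+j_0}\Big)\Delta_j+\frac Z{(j+j_0)^2}.\tag{15}$$

We have $\Delta_0\le2Z/j_0$, and induction gives $\mathbb E\Delta_j\le2Z/(j+j_0)$. Thus $\mathbb E\Delta_J\le40\kappa^4d\nu$. By Markov's inequality, $\Delta_J\le320\kappa^4d\nu$ except with probability $1/8$.

By (15), the process $\Delta_j+\sum_{i\ge j}Z/(i+j_0)^2$ is a nonnegative supermartingale with initial value at most $\tau^2/512$. By the maximal inequality, all iterates have $\Delta_j\le\tau^2/32$, and hence $s(\theta_j)\le\tau/4$, except with probability $1/16$.

Finally, $\mathbb P[\|u_j\|^2>2d+3t]\le e^{-t}$. Taking $t=\log(16T)$ shows that all probes have $h_j\|u_j\|\le\tau/4$, except with probability $1/16$.

Outside these three events, every query has slope at most $\tau/2$, the two runs coincide, and the claimed bound holds. Their total probability is at most $1/4$. ∎
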